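# The $\mathcal H_2$-optimal Cost of CSVIU Systems and the Riccati Value: Bounds Free of Stability Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** For CSVIU systems (Control and State Variation Increase Uncertainty), the optimal $H_2$ cost is the value given by a perturbed Riccati equation plus a remainder that involves absolute moments of the state and control. This paper asks how large the remainder can be. Suppose that the control is strictly penalized, the Riccati equation has a positive semidefinite solution, and the multiplicative noise has independent entries, each with a finite fourth moment and at least three points of support. Then the discounted and long-run optimal costs are at most a constant times their Riccati values. The constant depends only on the dimensions and the noise laws, and involves no stability margin. Under a positivity condition on the noise coefficients, the Riccati values are also lower bounds. For Gaussian noise, with $n$ states, $m$ inputs and $q\le n$ time scales in the nominal closed loop, the constant is at most $(n+m)^{O(q^2)}$. In the worst case it grows at least exponentially with $n$. For symmetric two-point noise no such constant exists, even when $n=1$.

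## 1. Introduction

A designer often needs to know how well a plant can be regulated before computing a regulator. For linear systems with uncorrelated additive and multiplicative noise, a Riccati equation answers this exactly [12]. It also describes the divergence of the cost at the uncertainty threshold, where mean-square stabilizability is lost [2].

CSVIU models describe poorly known plants by a noise whose amplitude grows with the absolute deviations of the state and control [5, 8, 11]. Their optimal controls are nonlinear and exhibit inaction regions. Do Val and Campos [6, 7] study the $H_2$ problems for

$$
\Theta_{\rm ctr}:\quad
\begin{cases}
x_{k+1}=Ax_k+Bu_k+(\sigma_x+\bar\sigma_x\operatorname{diag}|x_k|)\varepsilon^x_k+(\sigma_u+\bar\sigma_u\operatorname{diag}|u_k|)\varepsilon^u_k+\sigma\omega_k,\\
y_k=Cx_k+Du_k,
\end{cases}
$$

where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The vectors $(\varepsilon_k^x,\varepsilon_k^u,\omega_k)$ are i.i.d., with zero mean and identity covariance. Let $\mathcal F_k$ be generated by the noise before time $k$. A control is admissible if each $u_k$ is square integrable and $\mathcal F_k$-measurable.

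For $\alpha>0$ put $\mathcal E^{\kappa,\alpha}_2(u)=E\sum_{k<\kappa}\alpha^k\|y_k\|^2$. With $x_0=0$, the optimal energy and power norms are

$$
\mathcal E_2^\alpha=\inf_u\lim_{\kappa\to\infty}\mathcal E_2^{\kappa,\alpha}(u)\quad(\alpha<1),
\qquad
\mathcal P_2=\inf_u\limsup_{\kappa\to\infty}\frac1\kappa\,\mathcal E_2^{\kappa,1}(u).
$$

The minimal solution $L$ of the Riccati equation of [7] gives the *Riccati value*

$$
\varpi_1(L)=\operatorname{tr}\{L(\sigma\sigma^\intercal+\sigma_x\sigma_x^\intercal+\sigma_u\sigma_u^\intercal)\}.
$$

For $\alpha=1$, this would equal $\mathcal P_2$ if the constant and proportional parts of the noise were uncorrelated. In $\Theta_{\rm ctr}$ their amplitudes add, which produces a remainder involving $E|x_k|$ and $E|u_k|$.

*Does the Riccati value still determine the order of magnitude of the optimal cost?* Bounding the absolute moments by second moments gives a ratio that deteriorates with the mean-square stability margin. Such a bound says little near the uncertainty threshold.

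**A scalar example.** Let $x_{k+1}=(1+\bar\sigma|x_k|)\varepsilon_k$ and $y_k=(x_k,u_k)$, with $0<\bar\sigma<1$. Put $\mu=E|\varepsilon_k|$. Then $\varpi_1(L)=(1-\bar\sigma^2)^{-1}$ and $E|x_k|\to\mu/(1-\bar\sigma\mu)$, so

$$
\frac{\mathcal P_2}{\varpi_1(L)}=\frac{1+\bar\sigma\mu}{1-\bar\sigma\mu}.\tag{1.1}
$$

For $\varepsilon_k=\pm1$ the ratio diverges as $\bar\sigma\uparrow1$. For Gaussian noise it stays below $9$. Some condition on the noise law is therefore needed.

**Assumption 1.1.** The entries of $(\varepsilon_k^x,\varepsilon_k^u)$ are independent, and for some $\chi\ge1$ each entry $\varepsilon$ satisfies

$$
E\varepsilon^4\le\chi,\qquad \inf_{a,b\in\mathbb R}E|\varepsilon^2+a\varepsilon+b|\ge1/\chi.\tag{1.2}
$$

Condition (1.2) holds for some $\chi$ exactly when $\varepsilon$ has a finite fourth moment and is not supported on two points. For Gaussian noise one can take $\chi=3$.

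Under this assumption, with $D^\intercal D\succ0$ and the Riccati equation solvable, Theorem 4.1 gives

$$
\mathcal P_2\le\big((n+m)\chi\big)^{cq^2}\,\varpi_1(L).
$$

Here $c$ is an absolute constant, and $q\le n$ counts the octaves occupied by the time constants of the nominal closed loop. The poles may be arbitrarily close to the unit circle, and the system arbitrarily close to the uncertainty threshold. The same constant bounds the discounted and counter-discounted energies. Under a positivity condition on the noise coefficients, also $\mathcal P_2\ge\varpi_1(L)$.

The dependence on $q$ cannot be removed. Theorem 4.2 gives Gaussian systems with ratio at least $\frac14(n/(8q))^{(q-1)/2}$ whenever $n/q$ is an integer not less than $8$. For $n=32q$ this is $2^{n/32-3}$.

**Earlier work.** It is classical that low moments can survive at the boundary of mean-square stability. This underlies the stationarity of integrated GARCH processes [10, 4], and reflects the convexity of moment Lyapunov exponents [1]. Those arguments treat one system at a time, whereas we need a constant common to all systems of a given dimension. Effective gaps between Lyapunov exponents are known under absolutely continuous perturbations of the whole matrix [3], but the noise here can be highly degenerate.

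Our uniform estimate uses a feature of $\Theta_{\rm ctr}$: each noise entry multiplies a single coordinate, so it acts through a rank-one matrix. Without that feature the estimate fails even for Gaussian noise in the plane (Remark 3.3). We know of no earlier bound on $\mathcal P_2/\varpi_1(L)$ that is free of stability margins.

We adopt the notation of [7] but use none of its theorems. In particular, the remainder displayed in [7, Theorem 3.1] vanishes when $B=\sigma_u=\bar\sigma_u=0$, so it does not account for (1.1).

Section 2 introduces time scales and two lemmas. Section 3 proves the first-moment estimates, and Section 4 applies them to $\Theta_{\rm ctr}$ and constructs the examples. Section 5 concludes.

## 2. Notation and Preliminary Results

Write $E_t=E[\,\cdot\,|\mathcal F_t]$ and $\|x\|_U^2=x^\intercal Ux$. Assume $D^\intercal D\succ0$. For $U\succeq0$ and $\bullet\in\{x,u\}$, set

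$$
\begin{aligned}
\mathcal Z_\bullet(U)&=\operatorname{Diag}(\bar\sigma_\bullet^\intercal U\bar\sigma_\bullet),&
\mathcal W_\bullet(U)&=\operatorname{Diag}(\bar\sigma_\bullet^\intercal U\sigma_\bullet+\sigma_\bullet^\intercal U\bar\sigma_\bullet),\\
\Sigma(U)&=B^\intercal UA+\alpha^{-1}D^\intercal C,&
\Lambda(U)&=B^\intercal UB+\mathcal Z_u(U)+\alpha^{-1}D^\intercal D,
\end{aligned}
$$

$$
\operatorname{Ric}^\alpha(U)=\alpha\big(A^\intercal UA+\mathcal Z_x(U)-\Sigma(U)^\intercal\Lambda(U)^{-1}\Sigma(U)\big)+C^\intercal C.
$$

Let $\mathcal W_{x_d}$ and $\mathcal W_{u_d}$ denote the diagonals as vectors. Completing the square gives

$$
\begin{aligned}
\|y_k\|^2+\alpha E_k\|x_{k+1}\|_U^2={}&\|x_k\|^2_{\operatorname{Ric}^\alpha(U)}+\alpha\|u_k+\Lambda(U)^{-1}\Sigma(U)x_k\|^2_{\Lambda(U)}\\
&+\alpha\big(\varpi_1(U)+\langle\mathcal W_{x_d}(U),|x_k|\rangle+\langle\mathcal W_{u_d}(U),|u_k|\rangle\big).
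\end{aligned}\tag{2.1}
$$

The map $\operatorname{Ric}^\alpha$ is monotone. If it has a positive semidefinite fixed point, the iterates $L_0=0$, $L_{j+1}=\operatorname{Ric}^\alpha(L_j)$ increase to the minimal one.

**Time scales.** We group the poles of a matrix by their rates of decay.

**Definition 2.1.** The *time constants* of a square matrix $\mathcal A$ are the numbers $(1-|\lambda|)^{-1}\in[1,\infty]$, where $\lambda$ ranges over its eigenvalues with $|\lambda|\le1$. Its *number of time scales* $q(\mathcal A)$ is the number of distinct values of $\lceil\log_2\tau\rceil$, as $\tau$ ranges over the time constants.

Let $\mathcal A$ be a contraction on a Euclidean space of dimension at most $p$. For integers $\tau\ge1$, define the seminorm

$$
N_\tau(x)=(\|x\|^2-\|\mathcal A^\tau x\|^2)^{1/2}.
$$

It is nondecreasing in $\tau$. The following elementary facts are proved in Appendix A.

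**Lemma 2.2.** *Suppose that $\mathcal A$ has no time constant in the nonempty interval $(\tau_f,\tau_s)$, where $\tau_f>0$ and $1\le\tau_s\le\infty$. Let $F$ be the spectral subspace of the time constants not exceeding $\tau_f$, let $P$ be the orthogonal projection onto $F$, and let $Q=I-P$. Put*

$$
S_\tau(x)=(\|Qx\|^2-\|Q\mathcal A^\tau x\|^2)^{1/2},\qquad\theta_\tau=(2p\tau/\tau_s)^{1/2}.
$$

*i) $\|\mathcal A^\tau P\|^2\le2p\tau_f/\tau$.*

*ii) $S_\tau$ is a seminorm, $S_{2\tau}(x)^2=S_\tau(x)^2+S_\tau(\mathcal A^\tau x)^2$, and*

$$
S_\tau(x)\le\theta_\tau\|x\|,\qquad N_\tau(x)\le S_\tau(x)+\|Px\|,\qquad S_\tau(x)\le N_\tau(x)+\|P\mathcal A^\tau x\|.
$$

*iii) If $\tau\ge8p\tau_f$, then $\|Px\|\le N_\tau(x)+\frac12\|P\mathcal A^\tau x\|$.*

*iv) For all integers $\tau,J\ge1$ there is $0\le j<J$ such that $N_\tau(\mathcal A^{j\tau}x)^2\le(p/J)N_{J\tau}(x)^2$ for every $x$.*

Suppose now that all time constants are finite and $q(\mathcal A)\le q$. Given $H\ge2$, call a scale $\tau\in\{1,2,4,\dots\}$ *regular* if no time constant lies in $(\tau/H,H\tau)$. A *gap* is a maximal run $\tau_0,2\tau_0,\dots,\tau_1$ of regular scales. The last gap has $\tau_1=\infty$.

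Each occupied octave excludes one run of at most $2\log_2H+2$ scales. Hence

$$
\text{there are at most }q+1\text{ gaps, and at most }5q\log_2H\text{ steps }\tau\to2\tau\text{ not inside a gap.}\tag{2.2}
$$

In a gap we always apply Lemma 2.2 with $\tau_f=\tau_0/H$ and $\tau_s=H\tau_1$. Summing over the scales of the gap gives

$$
\sum_\tau\theta_\tau\le5\sqrt{p/H}.\tag{2.3}
$$

**Rank-one noise.** The closed loop will be written in the following form.

**Definition 2.3.** A *rank-one sequence with parameter* $p\ge2$ is a sequence

$$
M_t=\mathcal A+\sum_{r=1}^\nu\varepsilon_{r,t}\,b_rh_r^\intercal,\qquad t\ge0,
$$

on a Euclidean space of dimension at most $p$, with deterministic $\mathcal A,b_r,h_r$, such that:

- $\|\mathcal Ax\|^2+\sum_r\|b_r\|^2\langle h_r,x\rangle^2\le\|x\|^2$ for all $x$;
- the $\varepsilon_{r,t}$ are $\mathcal F_{t+1}$-measurable and, conditionally on $\mathcal F_t$, they are independent, have zero mean and unit variance, and satisfy (1.2) with $\nu\chi\le p$.

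The first condition says that $E_t\|M_tx\|^2\le\|x\|^2$, and equality is allowed. Put $\Phi_{t,\tau}=M_{t+\tau-1}\cdots M_t$. Then

$$
E_t\Phi_{t,\tau}=\mathcal A^\tau,\qquad E_t\|(\Phi_{t,\tau}-\mathcal A^\tau)x\|^2\le N_\tau(x)^2.\tag{2.4}
$$

The second condition in (1.2) is used only through the next lemma, which is proved in Appendix B.

**Lemma 2.4.** *For a rank-one sequence, $N_1(x)^4\le32p^2\|x\|^3\big(\|x\|-E_t\|M_tx\|\big)$.*

## 3. First-Moment Estimates

Throughout this section, $(M_t)$ is a rank-one sequence with parameter $p$, and $q\ge q(\mathcal A)\ge1$. The notation $a\lesssim b$ means $a\le p^cb$ for an absolute constant $c$.

The second moment of $\Phi_{t,\tau}x$ need not decay at all. The first theorem shows that its first moment decays at a rate comparable to that of the mean.

**Theorem 3.1.** *There is an absolute constant $c_1$ with the following property. If the largest time constant $\tau_*$ of $\mathcal A$ is finite, then*

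$$
E_t\|\Phi_{t,\tau}x\|\le\tfrac14\|x\|\qquad\text{for all }x,\ t\text{ and }\tau\ge p^{c_1q}\tau_*.
$$

*Proof.* The hypotheses are preserved by time shifts and by conditioning on an initial event. It therefore suffices to bound $E\|\Phi_{0,\tau}x\|$ for a unit vector $x$. We show that the trajectory cannot stay long in an annulus, by following its fourth variation from short to long time scales.

Fix an integer $\kappa\ge1$ and let

$$
\zeta=\min\big(\kappa,\ \inf\{t:\|\Phi_{0,t}x\|\notin(\tfrac12,2)\}\big).
$$

Switch the noise off at $\zeta$: set $x_t=\Phi_{0,t}x$ for $t\le\zeta$, and $x_{t+1}=\mathcal Ax_t$ for $t\ge\zeta$. Write $X_t=\|x_t\|^2$ and $\eta_{t,\tau}=x_{t+\tau}-\mathcal A^\tau x_t$. Then $E_t\eta_{t,\tau}=0$, and the energy loss satisfies

$$
\ell_{t,\tau}:=X_t-E_tX_{t+\tau}=N_\tau(x_t)^2-E_t\|\eta_{t,\tau}\|^2\in[0,X_t].\tag{3.1}
$$

For a process $Y$ put $[Y]=(\sum_{t\ge0}E\|Y_t\|^4)^{1/4}$, and define

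$$
f(\tau)=\tau^{-1/4}[N_\tau(x_\cdot)],\qquad g(\tau)=\tau^{-1/4}[\eta_{\cdot,\tau}].
$$

All these sums are finite, since $x_t$ decays geometrically after time $\kappa$. No bound below depends on $\kappa$.

*Step 1: initial bounds.* The process $\|x_t\|$ is a nonnegative supermartingale starting at $1$. Lemma 2.4 gives $\sum_tE[N_1(x_t)^4;\,t<\zeta]\le256p^2$. Moreover,

$$
\|\eta_{t,1}\|^2\le\mathbf 1_{t<\zeta}\,N_1(x_t)^2\sum_r\varepsilon_{r,t}^2,\qquad \sup_t\|x_t\|\le2+\sup_t\|\eta_{t,1}\|.
$$

It follows that

$$
g(1)\lesssim1,\qquad E\sup_tX_t^2\lesssim1.\tag{3.2}
$$

Next,

$$
\sum_tE\,X_t\ell_{t,\tau}\le4\tau+\tau EX_\zeta^2\lesssim\tau.\tag{3.3}
$$

For $t<\zeta$ this uses $X_t\le4$ and the telescoping bound $\sum_tE\ell_{t,\tau}\le\tau$. For $t\ge\zeta$ we have $X_t\le X_\zeta$, and $\ell_{t,\tau}=X_t-X_{t+\tau}$ telescopes pathwise.

Since $\ell_{t,\tau}^2\le X_t\ell_{t,\tau}$, relations (3.1) and (3.3) and Minkowski's inequality give

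$$
f(\tau)\le g(\tau)+\beta\tag{3.4}
$$

for a number $\beta$ with $1\le\beta\lesssim1$.

*Step 2: doubling the scale.* We use a dyadic recursion of the kind familiar from Rosenthal-type inequalities [9]:

$$
g(2\tau)\le g(\tau)+f(\tau).\tag{3.5}
$$

Write $\eta_{t,2\tau}=a+b$, where $a=\mathcal A^\tau\eta_{t,\tau}$ and $b=\eta_{t+\tau,\tau}$. Since $E_{t+\tau}b=0$,

$$
E\|a+b\|^4\le E\big(\|a\|^4+\|b\|^4+6\|a\|^2\|b\|^2+4\|a\|\|b\|^3\big).
$$

Abbreviate $f=f(\tau)$ and $g=g(\tau)$. By (3.1) and Cauchy–Schwarz, $\sum_tE\|a\|^2\|b\|^2\le\tau g^2f^2$, and hence $\sum_tE\|a\|\|b\|^3\le\tau g^3f$. Thus $g(2\tau)^4\le g^4+2g^3f+3g^2f^2\le(g+f)^4$.

*Step 3: the rank-one structure.* Fix $\tau$ and define

$$
\Gamma(v,w)=E\langle\mathcal A^\tau v,(\Phi_{0,\tau}-\mathcal A^\tau)w\rangle^2
=\sum_{s<\tau}\sum_r\langle\mathcal A^\tau v,\mathcal A^{\tau-1-s}b_r\rangle^2\,E\langle h_r,\Phi_{0,s}w\rangle^2.
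$$

Second moments obey a deterministic recursion, so $\Gamma$ is unchanged if we use $E_t$ and $\Phi_{t,\tau}$ instead. Write $\Gamma(w)=\Gamma(w,w)$.

Diagonalizing the last factors gives $\Gamma(v,w)=\sum_i\phi_i(v)^2\psi_i(w)^2$ for some linear forms $\phi_i,\psi_i$. For one such pair, let $\pi(w)=\phi(w)\psi(w)$. Then

$$
\phi(v)^2\psi(w)^2+\phi(w)^2\psi(v)^2=\big(\pi(v)+\pi(w)-\pi(v-w)\big)^2-2\pi(v)\pi(w).
$$

The right side is at most $4\pi(v)^2+4\pi(w)^2+3\pi(v-w)^2$. Summing over $i$ and using (2.4), we obtain

$$
\Gamma(v,w)\le4\Gamma(v)+4\Gamma(w)+3\|v-w\|^2N_\tau(v-w)^2.\tag{3.6}
$$

The vector $\eta_{t,\tau}$ is the martingale expansion of $(\Phi_{t,\tau}-\mathcal A^\tau)x_t$ with the terms from time $\zeta$ onward deleted. The deleted part is conditionally uncorrelated with $\eta_{t,\tau}$. By (2.4) and (3.1), its conditional second moment is at most $\ell_{t,\tau}$. Therefore

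$$
0\le\Gamma(v,x_t)-E_t\langle\mathcal A^\tau v,\eta_{t,\tau}\rangle^2\le\|v\|^2\ell_{t,\tau}.\tag{3.7}
$$

We also have the identities

$$
\begin{aligned}
2\langle\mathcal A^\tau x_t,\eta_{t,\tau}\rangle&=X_{t+\tau}-X_t+N_\tau(x_t)^2-\|\eta_{t,\tau}\|^2,\\
E(X_{t+\tau}-X_t)^2&=E(X_{t+\tau}^2-X_t^2)+2EX_t\ell_{t,\tau}.
\end{aligned}
$$

The sum over $t$ of $E(X_{t+\tau}^2-X_t^2)$ is nonpositive. With (3.3), (3.4) and (3.7), these identities give

$$
\sum_tE\,\Gamma(x_t)\lesssim\tau(1+g(\tau))^4.\tag{3.8}
$$

Now let $J\ge2$ be a power of two, to be chosen later. Conditionally on $\mathcal F_t$, let $V_j$ be the covariance of $w=x_{t+j\tau}$, let $\Delta_j$ be that of $\eta_{t+j\tau,\tau}$, and let $v$ be an independent copy of $w$. Then

$$
V_0=0,\qquad V_{j+1}=\mathcal A^\tau V_j(\mathcal A^\tau)^\intercal+\Delta_j,\qquad V_j\preceq E_t\,vv^\intercal.
$$

Since $\mathcal A$ is a contraction, (3.7) yields

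$$
\operatorname{tr}V_{j+1}^2\le\operatorname{tr}V_j^2+2E_t\Gamma(v,w)+E_t\|\eta_{t+j\tau,\tau}\|^4.
$$

On the other hand, (3.1) and the bound on the dimension give

$$
N_{J\tau}(x_t)^4=(\operatorname{tr}V_J+\ell_{t,J\tau})^2\le2p\operatorname{tr}V_J^2+2X_t\ell_{t,J\tau}.
$$

Apply (3.6), noting that $v-w$ is the difference of two copies of $\eta_{t,j\tau}$. Sum over $j<J$ and over $t$, and divide by $J\tau$. By (3.3), (3.8) and Cauchy–Schwarz,

$$
f(J\tau)^4\lesssim(1+g(\tau))^4+\tau^{-1}\max_{j<J}\,[\eta_{\cdot,j\tau}]^2\,[N_\tau(\eta_{\cdot,j\tau})]^2.
$$

The triangle inequality gives $[\eta_{\cdot,j\tau}]\le J\tau^{1/4}g(\tau)$. Hence, with constants independent of $J$,

$$
f(J\tau)\lesssim1+g(\tau)+J\rho(\tau),\qquad \rho(\tau):=\tau^{-1/4}\max_{j<J}[N_\tau(\eta_{\cdot,j\tau})].\tag{3.9}
$$

*Step 4: crossing a gap.* Let $H\ge8p$, and consider a gap starting at $\tau_0$. We show that $1+g$ grows by at most a fixed power of $p$ across it, however long it is. Until $J$ and $H$ are chosen, the implied constants do not depend on them.

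Jensen's inequality gives $[P\mathcal A^sx_\cdot]\le[Px_\cdot]$ for every $s$. Together with Lemma 2.2(iii), this gives

$$
[Px_\cdot]\le2\tau_0^{1/4}f(\tau_0),\qquad[P\eta_{\cdot,s}]\le2[Px_\cdot].
$$

For $\tau$ in the gap we have $N_\tau(v)\le\|Pv\|+\theta_\tau\|v\|$. Therefore

$$
\rho(\tau)\lesssim\delta(\tau):=(\tau_0/\tau)^{1/4}f(\tau_0)+J\theta_\tau(1+g(\tau)).\tag{3.10}
$$

The same inequality and (3.2) give $\sum_{t<J\tau}EN_\tau(x_t)^4\lesssim\tau\delta(\tau)^4$. For the remaining times, take $j$ from Lemma 2.2(iv) and write $x_{t+j\tau}=\mathcal A^{j\tau}x_t+\eta_{t,j\tau}$. It follows that

$$
f(\tau)\lesssim J^{-1/4}f(J\tau)+\delta(\tau).\tag{3.11}
$$

Fix a scale $\bar\tau$ in the gap. With all sums taken over the scales $\tau_0\le\tau\le\bar\tau$, put

$$
W=1+g(\tau_0)+\sum f(\tau),\qquad\bar\delta=\sum\delta(\tau).
$$

By (3.5), $1+g(\tau)\le W$ on this range. By (2.3) and (3.4),

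$$
\bar\delta\lesssim1+g(\tau_0)+JH^{-1/2}W.
$$

In $\sum f(J\tau)$, the terms with $J\tau\le\bar\tau$ total at most $W$. There are at most $\log_2J$ other terms, and each is $\lesssim W+J\bar\delta$ by (3.9) and (3.10). Summing (3.11) therefore gives

$$
W\le p^c\Big(J^2(1+g(\tau_0))+\big(J^{-1/4}\log_2J+J^3H^{-1/2}\big)W\Big)
$$

with $c$ absolute. Choose $J$, and then $H$, so that the coefficient of $W$ on the right is at most $\frac12$. Both can be bounded by absolute powers of $p$. Thus

$$
1+g(\bar\tau)\le W\lesssim1+g(\tau_0).\tag{3.12}
$$

*Step 5: exit from the annulus.* By (3.4) and (3.5), $g+\beta$ at most doubles at each step $\tau\to2\tau$. Combining this with (2.2), (3.2) and (3.12), we get $f(\tau)\le p^{c'q}$ at every scale, with $c'$ absolute.

Choose a scale $T\in[8p\tau_*,16p\tau_*)$. Lemma 2.2(i) gives $\|\mathcal A^T\|\le\frac12$, so $N_T(x_t)^2\ge\frac3{16}$ for $t<\zeta$. Consequently

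$$
E\zeta\le29\,Tf(T)^4\le p^{c''q}\tau_*.
$$

Take $\kappa=\lceil2p^{c''q}\tau_*\rceil$. Then $\Pr(\zeta<\kappa)\ge\frac12$, and

$$
\tfrac18\le E(\|x_\zeta\|-1)^2\le2-2E\|x_\zeta\|.
$$

Since $\|\Phi_{0,t}x\|$ is a supermartingale, $E\|\Phi_{0,\kappa}x\|\le E\|x_\zeta\|\le\frac{15}{16}$. Applying this on $22$ successive intervals proves the theorem. ∎

The next theorem adds an input. It allows poles on the unit circle, and inputs correlated with $M_t$.

**Theorem 3.2.** *There is an absolute constant $c_2$ with the following property. Let $w_t$ be $\mathcal F_{t+1}$-measurable, with $E_tw_t=0$ and $E_t\|w_t\|^2\le s_t^2$ for a deterministic nonnegative sequence $s\in\ell_2$. If $x_0=0$ and $x_{t+1}=M_tx_t+w_t$, then*

$$
\Big(\sum_t\big(EN_1(x_t)\big)^2\Big)^{1/2}\le p^{c_2q^2}\|s\|_2.\tag{3.13}
$$

*Proof.* Replacing $M_t$ by $(1-\epsilon)M_t$ leaves $q(\mathcal A)$ unchanged for small $\epsilon>0$. By Fatou's lemma, we may therefore assume $E_t\|M_tx\|^2\le(1-\epsilon)^2\|x\|^2$, provided the final bound does not involve $\epsilon$.

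Since $E_tw_t=0$, (2.4) gives

$$
E_t\|x_{t+1}\|^2\le E_t\|M_tx_t\|^2+2s_tN_1(x_t)+s_t^2.\tag{3.14}
$$

Thus $\sum_tE\|x_t\|^2$ is at most an $\epsilon$-dependent multiple of $\|s\|_2^2$. In particular, the least constant $\gamma$ that can replace $p^{c_2q^2}$ in (3.13) for all inputs is finite. Summing (3.14) shows that $\sup_tE\|x_t\|^2\le(1+2\gamma)\|s\|_2^2$ for every input.

For $t<0$, set $x_t=0$, $s_t=0$ and $\Phi_{t,\tau}x_t=0$. Use the shift-invariant norm

$$
\|Y\|_*=\Big(\sum_{t\in\mathbb Z}(E\|Y_t\|)^2\Big)^{1/2},
$$

and put $b=(1+2\gamma)^{1/2}\|s\|_2$. The vector $e_{t,\tau}=x_{t+\tau}-\Phi_{t,\tau}x_t$ is the response to the input restricted to $[t,t+\tau)$. Hence $E\|e_{t,\tau}\|^2\le(1+2\gamma)\sum_{t\le i<t+\tau}s_i^2$, and

$$
\|e_{\cdot,\tau}\|_*\le\sqrt\tau\,b.\tag{3.15}
$$

Define $a(\tau)=b+\tau^{-1/2}\|N_\tau(x_\cdot)\|_*$ and $\eta_{t,\tau}=x_{t+\tau}-\mathcal A^\tau x_t$. Then

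$$
a(\tau)\le\sqrt2\,a(2\tau),\qquad\lim_{\tau\to\infty}a(\tau)=b,\qquad\|\eta_{\cdot,\tau}\|_*\le\sqrt\tau\,a(\tau),\tag{3.16}
$$

the last by (2.4) and (3.15).

Form the gaps with $H=\max(p^{c_1q},3600p)$, so that the sum in (2.3) is at most $\frac1{12}$. We claim that

$$
a(\tau_0)\le6\,a(\bar\tau)\tag{3.17}
$$

for every scale $\bar\tau$ in a gap starting at $\tau_0$. If $\bar\tau\le32\tau_0$, this follows from (3.16). Assume then that $\bar\tau\ge64\tau_0$, and put $\hat a(\tau)=b+\tau^{-1/2}\|S_\tau(x_\cdot)\|_*$.

*The fast modes.* The compressions $PM_t|_F$ form a rank-one sequence with parameter $p$, with at most $q$ time scales and with time constants at most $\tau_0/H$. For $v\in F$, let $v_i=\Phi_{t,i}v$, and let $\hat v_i$ be the trajectory of the compressed sequence started from $v$ at time $t$. Theorem 3.1 gives $E_t\|\hat v_{\tau_0}\|\le\frac14\|v\|$.

The difference $d_i=Pv_i-\hat v_i$ satisfies $d_0=0$ and $d_{i+1}=PM_{t+i}(d_i+Qv_i)$. Since $Q\mathcal Ad_i=0$, Jensen's inequality for the $Q$-component gives

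$$
E_{t+i}\|d_{i+1}\|^2\le\|d_i\|^2+\|Qv_i\|^2-\|Q\mathcal Av_i\|^2\le\|d_i\|^2+\theta_1^2\|v_i\|^2.
$$

Thus $E_t\|P\Phi_{t,\tau_0}v\|\le(\frac14+\theta_{\tau_0})\|v\|\le\frac12\|v\|$. The same use of Jensen's inequality gives $E_t\|P\Phi_{t,\tau_0}Qx\|^2\le S_{\tau_0}(x)^2$.

Insert these bounds and (3.15) into

$$
Px_{t+\tau_0}=P\Phi_{t,\tau_0}Px_t+P\Phi_{t,\tau_0}Qx_t+Pe_{t,\tau_0}.
$$

The result is

$$
\|Px_\cdot\|_*\le2\sqrt{\tau_0}\,\hat a(\tau_0).\tag{3.18}
$$

*The slow modes.* Lemma 2.2(ii) and convexity of the Euclidean norm in $\mathbb R^2$ give

$$
\|S_{2\tau}(x_\cdot)\|_*^2\ge\|S_\tau(x_\cdot)\|_*^2+\|S_\tau(\mathcal A^\tau x_\cdot)\|_*^2.
$$

By shift invariance, both norms on the right are at least $\|S_\tau(x_\cdot)\|_*-\theta_\tau\|\eta_{\cdot,\tau}\|_*$. Hence, by (3.16),

$$
\hat a(\tau)\le\hat a(2\tau)+\theta_\tau a(\tau).\tag{3.19}
$$

Let $\mu$ be the maximum of $\hat a$ over the scales in $[\tau_0,\bar\tau]$. Lemma 2.2(ii), (3.18) and the Jensen bound $\|P\mathcal A^{\bar\tau}x_\cdot\|_*\le\|Px_\cdot\|_*$ give

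$$
a(\tau)\le3\mu\quad(\tau_0\le\tau\le\bar\tau),\qquad\hat a(\bar\tau)\le a(\bar\tau)+\mu/4.
$$

Summing (3.19) now gives $\mu\le a(\bar\tau)+\mu/4+3\mu/12$. So $\mu\le2a(\bar\tau)$, which proves (3.17).

Finally, (2.2), (3.16) and (3.17) give $a(1)\le K_1b$, with $K_1=6^{q+1}H^{5q/2}$. This holds for every input, so $\gamma\le K_1(1+2\gamma)^{1/2}$. Therefore $\gamma\le3K_1^2\le p^{c_2q^2}$. ∎

**Remark 3.3.** Rank one cannot be dropped from Theorem 3.1. Let $\Omega$ be the rotation of $\mathbb R^2$ by a right angle, and take $M_t=\sqrt{1-v}\,I+\sqrt v\,\varepsilon_t\Omega$, with $0<v<1$ and Gaussian $\varepsilon_t$. Then $\tau_*\le2/v$ and $\|M_tx\|^2=(1+v(\varepsilon_t^2-1))\|x\|^2$. The inequality $\sqrt{1+z}\ge1+z/2-z^2/2$ gives $E\|\Phi_{0,\tau}x\|\ge(1-v^2)^\tau\|x\|$. As $v\downarrow0$, decay therefore takes a time of order at least $\tau_*^2$.

## 4. The Optimal Norms

We now return to $\Theta_{\rm ctr}$.

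**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Suppose that Assumption 1.1 holds, $D^\intercal D\succ0$, $\alpha>0$, and $U=\operatorname{Ric}^\alpha(U)$ has a positive semidefinite solution. Let $L$ be the minimal one, and set*

$$
G=-\Lambda(L)^{-1}\Sigma(L),\qquad q=q\big(\sqrt\alpha\,(A+BG)\big)\le n,\qquad K=\big((n+m)\chi\big)^{cq^2}.
$$

*I. For every $x_0$ and $\kappa$, the feedback $u_k=Gx_k$ satisfies*

$$
\mathcal E_2^{\kappa,\alpha}(u)\le K\Big(\|x_0\|_L^2+\varpi_1(L)\sum_{k=1}^\kappa\alpha^k\Big).
$$

*In particular, $\mathcal E_2^\alpha\le K\frac{\alpha}{1-\alpha}\varpi_1(L)$ when $\alpha<1$, and $\mathcal P_2\le K\varpi_1(L)$ when $\alpha=1$.*

*II. Suppose also that $\mathcal W_x(U)\succeq0$ and $\mathcal W_u(U)\succeq0$ for all $U\succeq0$. Then $\mathcal E_2^\alpha\ge\frac{\alpha}{1-\alpha}\varpi_1(L)$ when $\alpha<1$, and $\mathcal P_2\ge\varpi_1(L)$ when $\alpha=1$.*

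*Proof of part (I).* For $r=1,\dots,n+m$, let $\bar b_r$ be the columns of $[\bar\sigma_x\ \ \bar\sigma_u]$ and $h_r$ the columns of $[I\ \ G^\intercal]$. The Riccati equation reads

$$
\|x\|_L^2=\|(C+DG)x\|^2+\alpha\|(A+BG)x\|_L^2+\alpha\sum_r\|\bar b_r\|_L^2\langle h_r,x\rangle^2.\tag{4.1}
$$

If $L=0$, the output vanishes and there is nothing to prove. Otherwise, work in the Euclidean space $\mathbb R^n/\ker L$ with norm $\|\cdot\|_L$, and discard the indices with $\bar b_r\in\ker L$. By (4.1), the map $A+BG$ and the remaining forms $\langle h_r,\cdot\rangle$ pass to this quotient.

Let $\varepsilon_{r,k}$ be the $r$th entry of $(\varepsilon_k^x,\varepsilon_k^u)$ multiplied by the sign of $\langle h_r,x_k\rangle$, with the sign of zero taken as $+1$. These signs are $\mathcal F_k$-measurable, and (1.2) is invariant under a change of sign. The class $\tilde x_k$ of $\alpha^{k/2}x_k$ satisfies $\tilde x_{k+1}=M_k\tilde x_k+w_k$, where

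$$
M_k=\sqrt\alpha\Big(A+BG+\sum_r\varepsilon_{r,k}\bar b_rh_r^\intercal\Big),\qquad
w_k=\alpha^{(k+1)/2}(\sigma_x\varepsilon_k^x+\sigma_u\varepsilon_k^u+\sigma\omega_k).
$$

By (4.1), $(M_k)$ is a rank-one sequence with parameter $p=(n+m)\chi$. The eigenvalues of its mean are among those of $\sqrt\alpha(A+BG)$, so it has at most $q$ time scales.

Put $s_k^2=\alpha^{k+1}\varpi_1(L)$ for $k<\kappa$, and cut off the input from time $\kappa$ onward. Relations (3.14) and (4.1) give

$$
\mathcal E_2^{\kappa,\alpha}(u)\le\|x_0\|_L^2+\|s\|_2^2+2\sum_{k<\kappa}s_k\,EN_1(\tilde x_k).
$$

Split $\tilde x_k$ into its free and forced responses. Theorem 3.2 applies to the forced response. It also applies to the free response: after multiplication by an independent symmetric random sign, that response is produced by one centered input placed a step before time $0$.

With $K_0=p^{c_2q^2}$, the last sum is therefore at most $K_0\|s\|_2(\|x_0\|_L+\|s\|_2)$. Hence the cost is at most $(1+3K_0)(\|x_0\|_L^2+\|s\|_2^2)$. ∎

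*Proof of part (II).* This is the usual dynamic programming comparison. Apply (2.1) at time $k$ with $U=L_{\kappa-1-k}$, and drop the completed square and the absolute-value terms, which are nonnegative. Multiplying by $\alpha^k$ and summing, we find that every admissible control satisfies

$$
\mathcal E_2^{\kappa,\alpha}(u)\ge\|x_0\|^2_{L_\kappa}+\sum_{k<\kappa}\alpha^{k+1}\varpi_1(L_{\kappa-1-k}).
$$

Both assertions follow from $L_j\uparrow L$. ∎

The constant $K$ is polynomial in the dimensions when the number of time scales is bounded. The next theorem shows that the degree must grow with that number. In the construction, a slow block averages the fluctuations of the faster blocks and feeds their energy back to them, so the amplifications of successive blocks multiply.

**Theorem 4.2.** *Let $d\ge8$ and $q\ge1$ be integers. There is a system with independent Gaussian noise entries, $n=dq$, $m=1$ and $q$ time scales, satisfying the hypotheses of both parts of Theorem 4.1 with $\alpha=1$, for which $\varpi_1(L)>0$ and*

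$$
\mathcal P_2\ge\tfrac14\,(d/8)^{(q-1)/2}\,\varpi_1(L).
$$

*Proof.* Set $\bar\pi_l=(4/d)^{q-l}$ for $0\le l\le q$. Let $\pi_0=\bar\pi_0$, and let $\pi_l=\bar\pi_l-\bar\pi_{l-1}=(1-4/d)\bar\pi_l$ for $l\ge1$. These weights sum to $1$, and $\pi_q\ge\frac12$. Let $\gamma_l=\epsilon^{\,q+1-l}$, with $\epsilon>0$ small.

The state consists of blocks $z_1,\dots,z_q\in\mathbb R^d$. Let $\Pi$ be the cyclic shift of coordinates and $e_1$ the first coordinate vector. With a superscript $+$ denoting the next time step, define

$$
z_l^+=\sqrt{1-\gamma_l}\,\Pi z_l+\sqrt{\gamma_l}\,e_1\xi,\qquad
\xi=\sum_{l=1}^q\sum_{i=1}^d\Big(\mathbf 1_{l=q}\sqrt{\pi_0/d}+\sqrt{\pi_l}\,|z_{l,i}|\Big)\varepsilon_{l,i}.
$$

Choose the output so that $\|y\|^2=\pi_0\sum_{l\ge1}\pi_l\|z_l\|^2+u^2$. The control does not affect the state, so $u=0$ is optimal and $G=0$. All columns of $\sigma_x$ and $\bar\sigma_x$ are nonnegative multiples of one vector, so the positivity condition holds. For small $\epsilon$ there are exactly $q$ time scales.

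Put $U_0=1$, $U_l=\|z_l\|^2$ and $R=\sum_{l=0}^q\pi_lU_l$. Conditionally on the past, $\xi$ is centered Gaussian with variance $R+R'$, where $R'=2\sqrt{\pi_0\pi_q/d}\,\|z_q\|_1$.

Substitution shows that $\|x\|_L^2=\sum_{l\ge1}\pi_lU_l/\gamma_l$ solves the Riccati equation, with $\varpi_1(L)=\pi_0(1-\pi_0)$. Here the equation is a Lyapunov equation with $C^\intercal C\succ0$, so its solution is unique, and (2.1) shows that $E\|x_k\|_L^2$ is bounded.

Write $\langle Y\rangle=\kappa^{-1}\sum_{k<\kappa}EY_k$. Summing (2.1) gives

$$
\frac{\mathcal P_2}{\varpi_1(L)}=1+2\sqrt{\frac{\pi_q}{d\pi_0}}\ \limsup_{\kappa\to\infty}\big\langle\|z_q\|_1\big\rangle.\tag{4.2}
$$

*Comparison with a linear system.* The same state process, in law, is obtained by taking

$$
\xi=\sum_{l,i}\sqrt{\pi_l}\,z_{l,i}\,\varepsilon'_{l,i}+\sqrt{\pi_0}\,\varepsilon''+\sqrt{R'}\,\varepsilon'''
$$

with independent standard Gaussian sequences. Its conditional expectation given the whole sequences $\varepsilon'$ and $\varepsilon''$ solves the same recursion without the last term. By Jensen's inequality, deleting that term can only decrease $E\|z_q\|_1$.

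We may therefore bound (4.2) from below using the linear system, in which $\xi$ has conditional variance $R$. For that system $EU_l^+=(1-\gamma_l)EU_l+\gamma_lER$. Starting from zero, $EU_l$ increases to $1$, and $ER\le1$.

*Fourth moments.* Below, $O(\cdot)$ constants depend only on $d$ and $q$. Let $\mathcal DY$ denote the conditional expectation of $Y^+-Y$. Since $U_l\le R/\pi_l$ and

$$
U_l^+-U_l=\gamma_l(\xi^2-U_l)+2\sqrt{\gamma_l(1-\gamma_l)}\,(\Pi z_l)_1\,\xi,
$$

we have

$$
\begin{aligned}
\gamma_j^{-1}\mathcal D(U_lU_j)&=U_l(R-U_j)+O(\sqrt\epsilon)R^2&&(0\le l<j),\\
(2\gamma_l)^{-1}\mathcal D(U_l^2)&=U_l(R-U_l)+2(\Pi z_l)_1^2R+O(\sqrt\epsilon)R^2&&(l\ge1),\\
\mathcal D(z_{l,i}^2R)&=\big((\Pi z_l)_i^2-z_{l,i}^2\big)R+O(\sqrt\epsilon)R^2&&(l\ge1).
\end{aligned}
$$

Each test function $Y$ here is nonnegative and vanishes initially, so $\langle\mathcal DY\rangle\ge0$.

Write $\mathsf e$ for any term that is $O(\sqrt\epsilon)\langle R^2\rangle$, and put $Y_l=\langle U_lR\rangle$. Going around the cycle in the third relation gives $\langle z_{l,i}^2R\rangle=Y_l/d+\mathsf e$ for every $i$. The first two relations then give

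$$
\langle U_lU_j\rangle\le Y_l+\mathsf e\quad(l<j),\qquad\langle U_l^2\rangle\le(1+2/d)Y_l+\mathsf e.
$$

Let $Z_l=\sum_{j\le l}\pi_jY_j$. Expanding $R$ in $Y_l$, we get for $l\ge1$

$$
Y_l\le Z_{l-1}+\big((1+2/d)\pi_l+1-\bar\pi_l\big)Y_l+\mathsf e.
$$

Since $\bar\pi_l-(1+2/d)\pi_l\ge2\bar\pi_l/d$, it follows that $Z_l\le(d/2-1)Z_{l-1}+\mathsf e$. Now $Z_0\le(4/d)^q$ and $Z_q=\langle R^2\rangle$, so

$$
\langle R^2\rangle\le(2-4/d)^q+O(\sqrt\epsilon)\langle R^2\rangle.
$$

For small $\epsilon$ this yields $\langle R^2\rangle\le2^q$, uniformly in $\kappa$.

By Hölder's inequality,

$$
\langle\|z_q\|_1\rangle\ge\langle U_q^{1/2}\rangle\ge\langle U_q\rangle^{3/2}\langle U_q^2\rangle^{-1/2}\ge\pi_q2^{-q/2}\langle U_q\rangle^{3/2}.
$$

As $\langle U_q\rangle\to1$, the ratio (4.2) is at least $2\pi_q^{3/2}d^{-1/2}(d/8)^{q/2}\ge\frac14(d/8)^{(q-1)/2}$. ∎

**Remark 4.3.** Consider any family of systems of fixed dimensions that satisfies the hypotheses of both parts of Theorem 4.1, with $\alpha=1$ and a common $\chi$. Along it, $\mathcal P_2$ and $\varpi_1(L)$ diverge at the same rate, whatever happens to the closed-loop poles. Outside Assumption 1.1 the rates can differ. With $\pm1$ noise, (1.1) gives $\mathcal P_2=(1-\bar\sigma)^{-2}$, whereas $\varpi_1(L)$ is of order $(1-\bar\sigma)^{-1}$.

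## 5. Conclusion

Under Assumption 1.1 and positivity of $\mathcal W_x$ and $\mathcal W_u$, the Riccati solution determines the discounted and long-run optimal costs of a CSVIU system up to a factor that depends only on the dimensions and the noise laws. The upper bound needs no positivity, and it also covers counter-discounted energies. It rests on a uniform first-moment decay estimate for rank-one noise that remains valid at the boundary of mean-square stability.

The exact growth of the factor is not settled here. For single-input Gaussian systems with a fixed number $q$ of time scales, its worst-case growth in $n$ is polynomial, of degree between $(q-1)/2$ and $O(q^2)$. Without a restriction on $q$, it lies between $2^{\Omega(n)}$ and $n^{O(n^2)}$.

## Appendix A. Proof of Lemma 2.2

(i) Complexify $F$ and take an orthonormal Schur basis, so that $\mathcal Ae_i\in\lambda_ie_i+\operatorname{span}(e_1,\dots,e_{i-1})$. Fix $i$, and let $Q_i$ be the orthogonal projection of $F$ onto $\operatorname{span}(e_i,e_{i+1},\dots)$. Since $Q_i\mathcal A=Q_i\mathcal AQ_i$ on $F$, the Hermitian form

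$$
Z(v,w)=\langle Q_iv,Q_iw\rangle-\langle Q_i\mathcal Av,Q_i\mathcal Aw\rangle
$$

is positive semidefinite. Also $Q_i\mathcal Ae_i=\lambda_ie_i$. Cauchy–Schwarz for $Z$ gives

$$
|\langle e_i,w\rangle|\le|\lambda_i|\,|\langle e_i,\mathcal Aw\rangle|+(1-|\lambda_i|^2)^{1/2}Z(w,w)^{1/2}.
$$

Take $w=\mathcal A^tx$ with $x\in F$. The terms $Z(w,w)$ telescope to at most $\|x\|^2$. Taking $\ell_2$ norms in $t$, which are finite because $|\lambda_i|<1$ for all $i$, yields

$$
\sum_{t\ge0}|\langle e_i,\mathcal A^tx\rangle|^2\le\frac{1+|\lambda_i|}{1-|\lambda_i|}\|x\|^2\le2\tau_f\|x\|^2.
$$

Sum over $i$, and use that $\|\mathcal A^tx\|$ is nonincreasing.

(ii) Invariance of $F$ gives $Q\mathcal A=Q\mathcal AQ$. Hence $S_\tau$ is a seminorm, and the formula for $S_{2\tau}$ is a telescoping identity. On $F^\perp$, the contraction $Q\mathcal A^\tau$ has determinant of modulus at least $(1-1/\tau_s)^{p\tau}$. Its smallest singular value is at least that number, which gives $S_\tau(x)\le\theta_\tau\|x\|$. The other two bounds follow from

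$$
N_\tau(x)^2=S_\tau(x)^2+\|Px\|^2-\|P\mathcal A^\tau x\|^2.
$$

(iii) Let $O=I-(\mathcal A^\tau)^\intercal\mathcal A^\tau$, so that $0\preceq O\preceq I$. By (i), $\|\mathcal A^\tau P\|\le\frac12$. Therefore

$$
\|Px\|^2=\langle Px,Ox\rangle+\langle\mathcal A^\tau Px,P\mathcal A^\tau x\rangle\le\|Px\|\big(N_\tau(x)+\tfrac12\|P\mathcal A^\tau x\|\big).
$$

(iv) The $J$ positive semidefinite forms $x\mapsto N_\tau(\mathcal A^{j\tau}x)^2$, $0\le j<J$, sum to $N_{J\tau}^2$. On the quotient by the kernel of $N_{J\tau}$, their traces relative to $N_{J\tau}^2$ sum to at most $p$. One of them has trace at most $p/J$, and so has largest eigenvalue at most $p/J$. ∎

## Appendix B. Proof of Lemma 2.4

By homogeneity take $\|x\|=1$. Put $Y=\|M_tx\|^2$, $\delta=1-E_t\sqrt Y$ and $e=E_t|Y-1|$. Since $E_tY\le1$,

$$
e^2\le E_t(\sqrt Y-1)^2\;E_t(\sqrt Y+1)^2\le8\delta.
$$

Let $v_r=\langle h_r,x\rangle b_r$. By conditional independence, $E[Y-1\mid\mathcal F_t,\varepsilon_{r,t}]$ is a polynomial in $\varepsilon_{r,t}$ of degree at most two, in which $\varepsilon_{r,t}^2$ has coefficient $\|v_r\|^2$. Jensen's inequality and (1.2) give $\|v_r\|^2\le\chi e$. Consequently

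$$
N_1(x)^2=\sum_r\|v_r\|^2+1-E_tY\le(\nu\chi+1)e\le2pe,
$$

and $N_1(x)^4\le32p^2\delta$. ∎
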